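\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\renewcommand\arraystretch{1.4}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}

\begin{document}

\title{The optimal vertex of the 3-SAT relaxation polytope for a random objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nikolaev showed that the vertices of $SATP_{LP}(m,n)$, an extension of the half-integral Boolean quadric relaxation, can have arbitrary denominators. We ask which of these vertices linear programming actually returns. For an objective with a uniformly random direction and $m,n\to\infty$, the optimal vertex has denominator $2$ or $3$ with probability tending to one. The denominator jumps from $2$ to $3$ when $m/n$ passes
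$$\frac{27\,(4\pi-3\sqrt3)}{16\,(\pi-\sqrt3)}=8.82\ldots$$
We also answer the question for blocks of any size $a\times b$, that is, for bipartite no-signalling polytopes, when each of $m,n$ is subexponential in the other. If $a$ and $b$ have a common factor, the denominator is $\operatorname{lcm}(a,b)$. If they are coprime, there are exactly two phases, and their denominators are determined by the equation $sb+ta=ab-1$. Outside an event of exponentially small probability, the optimal vertex is given by an explicit construction that takes linear time.
\end{abstract}

\maketitle

\section{3-SAT relaxation polytope and its denominators}

We fix integers $a,b\ge2$ and write $[a]=\{1,\ldots,a\}$. We consider the polytope $P_{a,b}(m,n)\subset\R^{abmn}$ of all points $x$ for which there are probability vectors $p_1,\ldots,p_m\in\R^a$ and $q_1,\ldots,q_n\in\R^b$ with
\begin{equation}
\sum_{l} x^{k,l}_{i,j}=p_i^k,\qquad \sum_{k} x^{k,l}_{i,j}=q_j^l,\qquad x^{k,l}_{i,j}\ge0
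\end{equation}
for all $i\in[m]$, $j\in[n]$, $k\in[a]$, $l\in[b]$. Thus $x$ is an $m\times n$ matrix of $a\times b$ blocks $x_{i,j}$. We call $p_i$ and $q_j$ its row and column \emph{margins}. The \emph{denominator} of a rational point is the least common denominator of its coordinates.

Up to transposition of the blocks, $P_{2,3}(m,n)$ is the 3-SAT relaxation polytope $SATP_{LP}(m,n)$ studied by Nikolaev \cite{Nikolaev}. A face of $SATP_{LP}(n,n)$ projects onto the relaxation $BQP_{LP}(n)$ of the Boolean quadric polytope, but the vertices of the two relaxations differ sharply.

\begin{Theorem}[see \cite{Padberg}]
All vertices of $BQP_{LP}(n)$ have denominator $1$ or $2$.
\end{Theorem}

\begin{Theorem}[see \cite{Nikolaev}]\label{Nik}
For each $n\ge4$, some vertex of $SATP_{LP}(n,n)$ has denominator $n+1$.
\end{Theorem}

In physics $P_{a,b}(m,n)$ is known as the bipartite no-signalling polytope. Its vertices have been described for $m=n=2$ \cite{Barrett} and for $a=b=2$ \cite{Barrett-Pironio,Jones-Masanes}. In graphical models it is the local marginal polytope of the graph $K_{m,n}$. Pr\r{u}\v{s}a and Werner \cite{Prusa-Werner} proved that every rational polytope is, up to scale, a projection of a face of a local marginal polytope with three labels.

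Theorem \ref{Nik} and this universality result describe the worst case. We consider the following question: \emph{what is the denominator of the vertex that maximizes a random objective function?}

Let the coordinates of $c\in\R^{abmn}$ be independent copies of a fixed random variable $\xi$ that has no atoms and is sub-Gaussian ($\E e^{\kappa\xi^2}<\infty$ for some $\kappa>0$). Almost surely $\langle c,x\rangle$ takes distinct values at distinct vertices. Hence it has a unique maximizer $x(c)$ over $P_{a,b}(m,n)$, and $x(c)$ is a vertex. In the \emph{Gaussian case}, when $\xi$ is standard normal, the direction of $c$ is uniform and the probability of a vertex is its external angle. We write ``with high probability'' for ``with probability tending to $1$''.

The closest earlier result known to us is due to Pulleyblank \cite{Pulleyblank}: for almost all graphs the only optimal fractional vertex cover is $(\frac12,\ldots,\frac12)$. That polytope is half-integral to begin with, and the optimum is its most symmetric point. Random \emph{points} of no-signalling polytopes were studied by means of volumes in \cite{Jha-Nechita,Lin}. We know of no earlier description of $x(c)$ for a relaxation of this kind with unbounded denominators.

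We construct $x(c)$ explicitly in Theorem \ref{structure} and find its denominator in Theorem \ref{denominators}. The symmetric answer, with all margins uniform, is correct exactly when $\gcd(a,b)>1$. For coprime $a,b$ all margins on one side are uniform, and no margin on the other side is. The ratio $m/n$ decides which side is which. For $SATP_{LP}(m,n)$ we compute the critical ratio and remove all restrictions on the relative growth of $m$ and $n$ (Theorem \ref{satp}).

\section{Central transportation polytope}

We begin with a single block. Let $TP(p,q)$ be the polytope of nonnegative $a\times b$ matrices with row sums $p$ and column sums $q$. We view the support of such a matrix as a subgraph of $K_{a,b}$. A point of $TP(p,q)$ is a vertex if and only if its support is a forest, and then its entries are integer combinations of the coordinates of $p$ and $q$ (see \cite{DeLoera-Kim,Klee-Witzgall}). Each block of a vertex of $P_{a,b}(m,n)$ is a vertex of $TP(p_i,q_j)$. Therefore, \emph{the denominator of a vertex is the least common denominator of its margins}.

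Let $\bar p=\frac1a\one$ and $\bar q=\frac1b\one$, where $\one$ is the all-ones vector. We fix integers $0<s<a$ and $0<t<b$ such that
\begin{equation}\label{delta}
\delta:=1-\frac sa-\frac tb=
\begin{cases}
\frac1{ab},&\text{if }\gcd(a,b)=1,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
In the first case this means $sb+ta=ab-1$, and $s$ is determined by $sb\equiv-1\pmod a$. In the second case we take $s=a/\gcd(a,b)$ and $t=b-b/\gcd(a,b)$. From now on $S$ denotes an $s$-subset of $[a]$, and $T$ denotes a $t$-subset of $[b]$. There are $\alpha=\binom as$ and $\beta=\binom bt$ such subsets. For a vector or matrix $z$ we write $z(I)$ for the sum of its entries over $I$.

We will use the vectors
\begin{equation}\label{zpm}
z_k^+=\frac{ae_k-\one}{a-s},\qquad z_k^-=\frac{\one-ae_k}{s},\qquad k\in[a].
\end{equation}
Each of them has zero sum and satisfies $z(S)\le1$ for all $S$. For $U\in\R^a$ with zero sum, put
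\begin{equation}\label{h}
h_{a,s}(U)=\max_{k,\pm}\,\langle U,z_k^\pm\rangle=\max\Big\{\frac{a}{a-s}\max_kU^k,\ -\frac as\min_kU^k\Big\}.
\end{equation}
The definitions and lemmas of this section and the next have counterparts in which rows and columns, together with $(a,s,m)$ and $(b,t,n)$, are exchanged. We use them without restating them.

\begin{Lemma}\label{decomposition}
For every $U\in\R^a$ with zero sum there are numbers $y_S\ge0$, depending measurably on $U$, such that $\sum_Sy_S=h_{a,s}(U)$ and, for every probability vector $p$,
\begin{equation}\label{decomp}
\langle U,p\rangle=\sum_Sy_S\Big(p(S)-\frac sa\Big).
\end{equation}
\end{Lemma}

\begin{proof}
For $U=0$ take $y=0$. Otherwise $h=h_{a,s}(U)>0$. By (\ref{h}), the vector $\frac1hU+\frac sa\one$ lies in $[0,1]^a$ and has sum $s$. Such vectors form the hypersimplex, whose vertices are the incidence vectors of the sets $S$. We take the barycentric coordinates in a fixed triangulation on these vertices and multiply them by $h$.
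\end{proof}

The next lemma says how far the margins can move before a basis of $TP(\bar p,\bar q)$ becomes infeasible. It is close to the classical results on transportation polytopes with the largest number of vertices \cite{Bolker,Klee-Witzgall,Yemelichev}, and we claim no novelty for it.

\begin{Lemma}\label{chamber}
Let $\gcd(a,b)=1$, let $\bar x$ be a vertex of $TP(\bar p,\bar q)$, and let $z$ be one of the vectors (\ref{zpm}). Then there is a unique point of $TP(\bar p+\delta z,\bar q)$ whose support is contained in that of $\bar x$.
\end{Lemma}

\begin{proof}
A component of the support of $\bar x$ with $a'$ rows and $b'$ columns satisfies $a'/a=b'/b$. By coprimality, the support is a spanning tree. Hence for any $p,q$ with sum $1$ there is exactly one real matrix $x$ on this tree with margins $p,q$.

Delete an edge $(k,l)$ of the tree. Let $I$ be the set of rows in the component of column $l$, and let $J$ be the set of columns in the component of row $k$. Summation over the component of row $k$ gives
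$$x^{k,l}=1-p(I)-q(J).$$
In particular, $\bar x^{k,l}=\delta d$, where $d=ab-b|I|-a|J|$ is a positive integer. Since $sb\equiv-1\pmod a$, we have $ds\equiv|I|\pmod a$. Also $|I|<a$, as $k\notin I$.

We list the elements of $[a]$, starting with those of $I$, and repeat this list cyclically until it has $ds$ terms. The result consists of several full copies of $[a]$ and one copy of $I$. It also splits into $d$ runs of $s$ distinct elements. Since $z([a])=0$ and $z(S)\le1$ for all $S$, we get $z(I)\le d$. Thus, for $p=\bar p+\delta z$ and $q=\bar q$,
$$x^{k,l}=\delta\,(d-z(I))\ge0.\qedhere$$
\end{proof}

Now let $c$ be one random $a\times b$ block. Let $\bar x$ be the vertex of $TP(\bar p,\bar q)$ that maximizes $\langle c,\cdot\rangle$, and let $\gamma=\langle c,\bar x\rangle$. By LP duality there are $u\in\R^a$ and $v\in\R^b$ with zero sums such that
\begin{equation}\label{dual}
c^{k,l}=\gamma+u^k+v^l-r^{k,l},\qquad r^{k,l}\ge0.
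\end{equation}
For every such pair $\langle r,\bar x\rangle=0$, so $r$ vanishes on the support of $\bar x$. In particular, each row of $r$ contains a zero, and hence
\begin{equation}\label{ubound}
u^{k'}-u^k\ge\min_l\,(c^{k',l}-c^{k,l})\qquad\text{for all }k,k'.
\end{equation}
It follows that $\|u\|_\infty\le2\|c\|_\infty$, and likewise for $v$. So the pairs $(u,v)$ form a polytope, and we always choose the average of its vertices. This choice is measurable and commutes with permutations of the rows and of the columns of $c$. For coprime $a,b$ the pair is unique anyway.

\begin{Lemma}\label{block}
The vectors $u,v$ are sub-Gaussian and have mean zero. Their covariance matrices are $\sigma^2$ and $\tau^2$ times the orthogonal projections onto the zero-sum hyperplanes, where
$$\sigma^2=\frac{\E\|u\|_2^2}{a-1}>0,\qquad\tau^2=\frac{\E\|v\|_2^2}{b-1}>0.$$
Moreover, there are $\varepsilon,\omega>0$ such that, for all $S$ and $T$,
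$$\Pr\big(r^{k,l}\ge\varepsilon\text{ for all }(k,l)\in S\times T\big)=\omega.$$
\end{Lemma}

\begin{proof}
The bound $\|u\|_\infty\le2\|c\|_\infty$ shows that $u$ is sub-Gaussian. It has zero sum and exchangeable coordinates, which gives the mean and the covariance. With probability $2^{-b}$ the first row of $c$ exceeds the second in every entry, and then $u^1>u^2$ by (\ref{ubound}). Hence $\sigma>0$. The same arguments apply to $v$.

By symmetry, the last probability does not depend on $S,T$. Spread the masses $0$, $s/a$, $t/b$, $\delta$ evenly over $S\times T$, $S\times T^c$, $S^c\times T$, $S^c\times T^c$, respectively. This gives a point of $TP(\bar p,\bar q)$ that vanishes on $S\times T$, so some vertex $x'$ vanishes there as well.

Take two points $\xi_0<\xi_1$ of the support of $\xi$. For the objective equal to $\xi_1$ on the support of $x'$ and to $\xi_0$ elsewhere, $x'$ is the unique maximizer. The same holds for all nearby objectives, and therefore with positive probability. On this event, strict complementary slackness \cite[Section 7.9]{Schrijver} gives, for each zero of $x'$, a solution of (\ref{dual}) with $r$ positive at that position. Our averaged solution is then positive at all zeros of $x'$, and in particular on $S\times T$. It remains to take $\varepsilon$ small enough.
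\end{proof}

\section{Optimal vertex}

We apply (\ref{dual}) to every block $c_{i,j}$ and obtain $\bar x_{i,j}$, $\gamma_{i,j}$, $u_{i,j}$, $v_{i,j}$, $r_{i,j}$. Put
\begin{gather*}
U_i=\sum_ju_{i,j},\qquad A_i=h_{a,s}(U_i),\qquad A=\sum_iA_i,\\
V_j=\sum_iv_{i,j},\qquad B_j=h_{b,t}(V_j),\qquad B=\sum_jB_j,\\
\Gamma=\sum_{i,j}\gamma_{i,j},\qquad Y=\max\{A,B\},\qquad N=\min\{m,n\}.
\end{gather*}
For every $x\in P_{a,b}(m,n)$ we have
\begin{equation}\label{identity}
\langle c,x\rangle=\Gamma+\sum_i\langle U_i,p_i\rangle+\sum_j\langle V_j,q_j\rangle-\sum_{i,j}\langle r_{i,j},x_{i,j}\rangle.
\end{equation}

We construct two feasible points $x^{\row}$ and $x^{\col}$. If $\delta=0$, both consist of the blocks $\bar x_{i,j}$. Suppose that $\delta>0$. For each $i$ choose a vector $z_i$ from (\ref{zpm}) with $\langle U_i,z_i\rangle=A_i$. In a tie we prefer the sign $-$ if $s=1$, and the sign $+$ otherwise. The point $x^{\row}$ has the margins
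$$p_i=\bar p+\delta z_i,\qquad q_j=\bar q,$$
and its blocks are obtained from $\bar x_{i,j}$ by Lemma \ref{chamber}. The point $x^{\col}$ is defined in the same way from the vectors $V_j$, and has $p_i=\bar p$ for all $i$. Table \ref{blocks} shows an example. The last sum in (\ref{identity}) vanishes at both points, so
\begin{equation}\label{values}
\langle c,x^{\row}\rangle=\Gamma+\delta A,\qquad\langle c,x^{\col}\rangle=\Gamma+\delta B.
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}\hline
$\frac13$&$\frac16$&$0$\\\hline $0$&$\frac16$&$\frac13$\\\hline
\end{tabular}\qquad
\begin{tabular}{|c|c|c|}\hline
$\frac13$&$\frac13$&$0$\\\hline $0$&$0$&$\frac13$\\\hline
\end{tabular}\qquad
\begin{tabular}{|c|c|c|}\hline
$\frac12$&$0$&$0$\\\hline $0$&$0$&$\frac12$\\\hline
\end{tabular}
\medskip
\caption{A $2\times3$ block $\bar x_{i,j}$ and possible corresponding blocks of $x^{\row}$ and $x^{\col}$}
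\label{blocks}
\end{table}

We will certify that the better of these two points is optimal by a flow in a bipartite graph. Its left nodes are the pairs $(i,S)$, and its right nodes are the pairs $(j,T)$. Two such nodes are adjacent if $r_{i,j}\ge\varepsilon$ on $S\times T$. For a set $R$ of left nodes and a set $C$ of right nodes, let $e(R,C)$ be the number of edges between them. Lemma \ref{decomposition}, applied to $U_i$ and $V_j$, gives node weights $y^0_{i,S}$ and $w^0_{j,T}$ with totals $A$ and $B$.

We call an event \emph{typical} if it fails with probability at most $K(m+n)e^{-\kappa N}$, where $K,\kappa>0$ do not depend on $m,n$. In proving that an event is typical we may assume that $N$ is large, since $K$ can be increased.

\begin{Lemma}\label{graph}
There are constants $L,\theta>0$ such that, for every fixed $\eta>0$, the following events and their counterparts for columns are typical:
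\begin{enumerate}
\item[(i)] $\max_iA_i\le\eta n$ and $\sum_iA_i^2\le L^2mn$;
\item[(ii)] every right node has at least $\theta m$ neighbours $(i,S)$ with $y^0_{i,S}\ge\theta\sqrt n$;
\item[(iii)] $e(R,C)\ge\omega|R||C|-\eta mn$ for all $R$ and $C$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Each coordinate of $U_i$ is a sum of $n$ independent centered sub-Gaussian variables, and $A_i\le a\|U_i\|_\infty$. Hence $\E\exp(\kappa_1A_i^2/n)\le2$ for a constant $\kappa_1>0$ \cite[Section 2.6]{Vershynin}. The variables $A_i$ are independent, so Markov's inequality gives
$$\Pr(A_i>\eta n)\le2e^{-\kappa_1\eta^2n},\qquad\Pr\Big(\sum_iA_i^2>L^2mn\Big)\le2^me^{-\kappa_1L^2m}.$$
Any $L$ with $\kappa_1L^2\ge1$ will do.

(ii) Let $S_i$ be the first set, in a fixed order, that maximizes $y^0_{i,S}$. It depends only on $U_i$, and $y^0_{i,S_i}\ge A_i/\alpha$. By the central limit theorem and $\sigma>0$, there is $\theta_1>0$ such that $\Pr(A_i\ge\theta_1\sqrt n)\ge\frac12$ for large $n$. We fix $T$ and consider the events
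$$F_{i,j}=\{A_i\ge\theta_1\sqrt n\text{ and }(i,S_i)\text{ is adjacent to }(j,T)\}.$$
For each $S$, the number of $j$ such that $(i,S)$ is adjacent to $(j,T)$ is binomial with parameters $n,\omega$. For large $n$, with probability at least $\frac34$ all $\alpha$ of these numbers are at least $\omega n/2$. Consequently,
$$\sum_j\Pr(F_{i,j})\ge\frac14\cdot\frac{\omega n}2.$$
A permutation of the blocks in row $i$ does not change $U_i$, so all terms of this sum are equal. Thus $\Pr(F_{i,j})\ge\omega/8$.

For fixed $j$ the events $F_{1,j},\ldots,F_{m,j}$ are independent, since they depend on different rows of blocks. By Hoeffding's inequality, at least $\omega m/16$ of them occur, except with probability at most $e^{-\omega^2m/128}$. We take $\theta\le\min\{\omega/16,\theta_1/\alpha\}$ and use the union bound over the $\beta n$ right nodes.

(iii) For fixed $R,C$, the number $e(R,C)$ has mean $\omega|R||C|$. It is a sum of $mn$ independent variables with values in $[0,\alpha\beta]$, one for each block. By Hoeffding's inequality and the union bound, (iii) fails with probability at most
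$$2^{\alpha m+\beta n}\exp\big(-2\eta^2mn/(\alpha\beta)^2\big),$$
which is at most $e^{-N}$ for large $N$.
\end{proof}

From (ii), and from (i) with the Cauchy--Schwarz inequality, we get that typically
\begin{equation}\label{sizes}
\theta^2m\sqrt n\le A\le Lm\sqrt n,\qquad\theta^2n\sqrt m\le B\le Ln\sqrt m,\qquad Y\le\frac{Lmn}{\sqrt N}.
\end{equation}
We now raise the total weight of both sides to $Y$:
$$y_{i,S}=y^0_{i,S}+\frac{Y-A}{\alpha m},\qquad w_{j,T}=w^0_{j,T}+\frac{Y-B}{\beta n}.$$
Since $\sum_S(p(S)-s/a)=0$ for every probability vector $p$, identity (\ref{decomp}) remains true for the new weights.

\begin{Lemma}\label{flow}
Typically there is a function $\varphi$ on the edges of the graph, with values in $[0,\varepsilon']$, where $\varepsilon'=\varepsilon/(\alpha\beta)$, whose sum is $y_{i,S}$ at each left node $(i,S)$ and $w_{j,T}$ at each right node $(j,T)$.
\end{Lemma}

\begin{proof}
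By the max-flow min-cut theorem, it is enough to prove that
\begin{equation}\label{cut}
y(R)+w(C)-Y\le\varepsilon'e(R,C)
\end{equation}
for all $R,C$. We put
$$\mu=\min\Big\{\frac\theta L,\frac1\alpha,\frac1\beta\Big\},\quad M=\frac{2L^2}{\theta^4}+2,\quad\rho=\frac{\theta\mu}2,\quad\eta=\min\Big\{\frac{\varepsilon'\theta}4,\frac{\omega\rho^4}{2M^2}\Big\}.$$
We assume that the events of Lemma \ref{graph} hold for this $\eta$, and that $L/\sqrt N\le\min\{\eta,\varepsilon'\eta\}$.

Call a left node \emph{heavy} if its weight $y$ is at least $\mu Y/m$. By (\ref{sizes}), each node counted in (ii) has weight at least $\frac{\theta A}{Lm}+\frac{Y-A}{\alpha m}$ and is heavy. So every right node has at least $\theta m$ heavy neighbours. From (i) and (\ref{sizes}) we also have
\begin{equation}\label{weights}
y_{i,S}\le\eta n+\frac Ym\le2\eta n,\qquad\sum_{i,S}y_{i,S}^2\le2L^2mn+\frac{2Y^2}m\le\frac{MY^2}m.
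\end{equation}
The same statements hold for $w$, with $m$ and $n$ exchanged. We may assume $y(R)+w(C)>Y$, and we consider three cases.

\begin{enumerate}
\item Let $w(C)\le\rho Y$. The left nodes outside $R$ have total weight $Y-y(R)<\rho Y$, so fewer than $\rho m/\mu=\theta m/2$ of them are heavy. Hence each node of $C$ has at least $\theta m/2$ neighbours in $R$, and
$$y(R)+w(C)-Y\le w(C)\le2\eta m|C|\le\varepsilon'\,\frac{\theta m}2\,|C|\le\varepsilon'e(R,C).$$

\item The case $y(R)\le\rho Y$ is symmetric.

\item Let both $y(R)$ and $w(C)$ exceed $\rho Y$. By (\ref{weights}) and the Cauchy--Schwarz inequality, $|R|\ge\rho^2m/M$ and $|C|\ge\rho^2n/M$. Then (iii) gives $e(R,C)\ge\eta mn$, while the left side of (\ref{cut}) is at most $Y\le Lmn/\sqrt N\le\varepsilon'\eta mn$.\qedhere
\end{enumerate}
\end{proof}

\begin{Theorem}\label{structure}
There are $K,\kappa>0$, depending only on $a$, $b$ and the distribution of $\xi$, such that for all $m,n$, with probability at least $1-K(m+n)e^{-\kappa\min\{m,n\}}$,
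$$\max_{x\in P_{a,b}(m,n)}\langle c,x\rangle=\Gamma+\delta\max\{A,B\},\qquad
x(c)=\begin{cases}x^{\row},&\text{if }A\ge B,\\x^{\col},&\text{if }A<B.\end{cases}$$
\end{Theorem}

\begin{proof}
Let $\varphi$ be as in Lemma \ref{flow}, and let $x\in P_{a,b}(m,n)$. By inclusion--exclusion,
$$p_i(S)+q_j(T)-1\le x_{i,j}(S\times T).$$
We use (\ref{decomp}) and (\ref{delta}), summing over the edges $f=\{(i,S),(j,T)\}$:
\begin{align*}
\sum_i\langle U_i,p_i\rangle+\sum_j\langle V_j,q_j\rangle
&=\sum_f\varphi(f)\big(p_i(S)+q_j(T)-1+\delta\big)\\
&\le\delta Y+\sum_f\varphi(f)\,x_{i,j}(S\times T).
\end{align*}
For an edge $f$ we have $\varepsilon\,x_{i,j}(S\times T)\le\langle r_{i,j},x_{i,j}\rangle$. Each block gives at most $\alpha\beta$ edges, and $\varphi(f)\le\varepsilon/(\alpha\beta)$. Hence the last sum is at most $\sum_{i,j}\langle r_{i,j},x_{i,j}\rangle$, and (\ref{identity}) yields $\langle c,x\rangle\le\Gamma+\delta Y$. By (\ref{values}), this bound is attained at the point named in the theorem. The maximizer is almost surely unique, so this point is $x(c)$.
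\end{proof}

The construction of $x^{\row}$ and $x^{\col}$ takes $O(mn)$ arithmetic operations. Thus, on the event of Theorem \ref{structure}, the linear program is solved exactly in linear time.

The exponent in Theorem \ref{structure} has the right order. Let $m\le n$ and fix $j$. With probability $b^{-am}$, the first entry is the largest in every row of each of the blocks $c_{1,j},\ldots,c_{m,j}$. Then $x(c)$ has $q_j=e_1$, because moving all the mass of these blocks into their first columns preserves the row margins. On the other hand, both $x^{\row}$ and $x^{\col}$ satisfy $q_j(T)\le t/b+\delta<1$ for all $T$.

\section{Denominators of the optimal vertex}

For coprime $a,b$ we define
$$D_{\row}=\begin{cases}b,&\text{if }s\in\{1,a-1\},\\b\,s(a-s),&\text{otherwise,}\end{cases}\qquad
D_{\col}=\begin{cases}a,&\text{if }t\in\{1,b-1\},\\a\,t(b-t),&\text{otherwise.}\end{cases}$$
These numbers are different, since $D_{\row}$ is coprime to $a$. Let $H_{a,s}=\E\,h_{a,s}(Z)$, where $Z$ is a standard Gaussian vector in the zero-sum hyperplane of $\R^a$, and put
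\begin{equation}\label{lambda}
\lambda=\Big(\frac{\tau H_{b,t}}{\sigma H_{a,s}}\Big)^2.
\end{equation}

\begin{Theorem}\label{denominators}
Let $m,n\to\infty$ with $\log(m+n)=o(\min\{m,n\})$. Then the following holds with high probability.
\begin{itemize}
\item If $\gcd(a,b)>1$, all margins of $x(c)$ are uniform, and its denominator is $\operatorname{lcm}(a,b)$.
\item If $\gcd(a,b)=1$, the denominator of $x(c)$ is $D_{\col}$ or $D_{\row}$. It is $D_{\col}$ if $\limsup m/n<\lambda$, and it is $D_{\row}$ if $\liminf m/n>\lambda$.
\end{itemize}
\end{Theorem}

\begin{proof}
The conclusion of Theorem \ref{structure} holds with high probability, and the first statement follows from it at once.

Let $\gcd(a,b)=1$. We find the denominators of the margins of $x^{\row}$. The coordinates other than the $k$-th are equal to
$$\frac{b-t}{bs}\ \text{ in }\ \bar p+\delta z_k^-,\qquad\frac t{b(a-s)}\ \text{ in }\ \bar p+\delta z_k^+.$$
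Both fractions are irreducible, because $a(b-t)-bs=b(a-s)-at=1$. Hence the two kinds of row margins have denominators $bs$ and $b(a-s)$. The column margins have denominator $b$.

A zero-sum vector satisfies $\max_kU^k\le-(a-1)\min_kU^k$. So if $s=1$, only the sign $-$ is used, and the common denominator is $b$. Similarly, if $s=a-1>1$, only the sign $+$ is used, with the same result.

Let $2\le s\le a-2$. The first term of (\ref{h}) is strictly larger than the second at $U=ae_1-\one$, and strictly smaller at $U=\one-ae_1$. Thus each sign is forced on a nonempty open cone of the zero-sum hyperplane. By Lemma \ref{block}, $U_i/\sqrt n$ converges in distribution to $\sigma Z$, so each sign has probability bounded away from zero. The rows are independent, and with high probability both signs occur. Since $\gcd(s,a-s)=1$, the common denominator is then $bs(a-s)$.

In all cases the margins of $x^{\row}$ have common denominator $D_{\row}$ with high probability. By symmetry, those of $x^{\col}$ have common denominator $D_{\col}$.

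It remains to compare $A$ and $B$. The variables $A_i/\sqrt n$ are independent and identically distributed, have bounded second moments, and converge in distribution to $\sigma h_{a,s}(Z)$. Therefore $A/(m\sqrt n)$ has mean $\sigma H_{a,s}+o(1)$ and variance $O(1/m)$. The same reasoning applies to $B$. Hence, in probability,
$$\frac AB\sqrt{\frac nm}\longrightarrow\frac{\sigma H_{a,s}}{\tau H_{b,t}}=\frac1{\sqrt\lambda},$$
and Theorem \ref{structure} completes the proof.
\end{proof}

The distribution of $\xi$ affects only the position of the threshold. Some values of the denominators are given in Table \ref{examples}.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|c|}\hline
$a\times b$&$2\times3$&$2\times5$&$3\times4$&$3\times5$&$5\times7$\\\hline
$(s,t)$&$(1,1)$&$(1,2)$&$(2,1)$&$(1,3)$&$(2,4)$\\\hline\hline
below the threshold&$2$&$12$&$3$&$18$&$60$\\\hline
above the threshold&$3$&$5$&$4$&$5$&$42$\\\hline
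\end{tabular}
\medskip
\caption{Denominator of $x(c)$ for some coprime block sizes}
\label{examples}
\end{table}

\section{SATP threshold}

We return to $SATP_{LP}(m,n)$ and the Gaussian case. First we treat very unequal $m$ and $n$.

\begin{Lemma}\label{unequal}
Let $c$ be Gaussian, $m\to\infty$ and $n\ge m^{14}$. Then with high probability all row margins of $x(c)$ are uniform. The same holds with rows and columns exchanged.
\end{Lemma}

\begin{proof}
We split the columns of blocks into $G=\lfloor n/m^2\rfloor\ge m^{12}$ groups, each of size between $m^2$ and $2m^2$. For $\mathbf p=(p_1,\ldots,p_m)$, let $f_g(\mathbf p)$ be the largest possible contribution of the group $g$ to the objective when the row margins are $\mathbf p$. The functions $f_g$ are independent and concave, and the row margins of $x(c)$ maximize their sum. Put $\bar{\mathbf p}=(\bar p,\ldots,\bar p)$.

Consider the linear program for one group. For large $m$, (\ref{sizes}) gives $A<B$. So, by Theorem \ref{structure}, $\bar{\mathbf p}$ maximizes $f_g$ except with probability exponentially small in $m$.

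Now add $\pm m^{-2}$ to all entries in row $k$ of one block $c_{i,j}$ of the group. This adds $\pm m^{-2}p_i^k$ to $f_g$, and changes the Gaussian distribution by $O(m^{-2})$ in total variation. Hence, with probability $1-O(1/m)$, the point $\bar{\mathbf p}$ maximizes all $2am$ perturbed functions. In that case
\begin{equation}\label{good}
f_g(\mathbf p)\le f_g(\bar{\mathbf p})-m^{-2}\|\mathbf p-\bar{\mathbf p}\|_\infty\qquad\text{for all }\mathbf p.
\end{equation}
We call a group \emph{good} if (\ref{good}) holds. By Markov's inequality, with high probability at least $G/2$ groups are good.

Put $\psi_g=0$ for a good group. For any other group, let $\psi_g$ be the supergradient of $f_g$ at $\bar{\mathbf p}$ of least Euclidean norm, taken in the space of $m$-tuples of zero-sum vectors. The distribution of $\psi_g$ is invariant under permutations of the $a$ coordinates in each of its $m$ components. Thus $\E\psi_g=0$.

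The row sums of a block can be changed by moving mass inside its columns, so
$$|f_g(\mathbf p)-f_g(\mathbf p')|\le\sum_{i,j}\|c_{i,j}\|_\infty\|p_i-p_i'\|_1,$$
where the sum is over the at most $2m^3$ blocks of the group. Therefore $\E\|\psi_g\|_2^2=O(m^6)$. By independence,
$$\E\Big\|\sum_g\psi_g\Big\|_1=O\big(m^{7/2}\sqrt G\big)=o(Gm^{-2}).$$
So, with high probability, for all $\mathbf p\ne\bar{\mathbf p}$,
$$\sum_g\big(f_g(\mathbf p)-f_g(\bar{\mathbf p})\big)\le\Big(\Big\|\sum_g\psi_g\Big\|_1-\frac G{2m^2}\Big)\|\mathbf p-\bar{\mathbf p}\|_\infty<0.\qedhere$$
\end{proof}

\begin{Theorem}\label{satp}
Let $c$ be Gaussian, let $m,n\to\infty$ in an arbitrary way, and let
$$\lambda=\frac{27\,(4\pi-3\sqrt3)}{16\,(\pi-\sqrt3)}=8.82\ldots$$
With high probability the optimal vertex of $SATP_{LP}(m,n)$ has denominator $2$ or $3$. The denominator is $2$ if $\limsup m/n<\lambda$, and it is $3$ if $\liminf m/n>\lambda$.
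\end{Theorem}

\begin{proof}
Here $a=2$, $b=3$ and $s=t=1$, so $D_{\col}=2$ and $D_{\row}=3$. We first evaluate (\ref{lambda}). Let $\zeta_1\le\zeta_2\le\zeta_3$ be the order statistics of three independent standard normal variables, and let $\nu=\sqrt3/\pi$. We use their classical moments \cite{Jones}:
\begin{gather*}
\E\zeta_3=-\E\zeta_1=\frac3{2\sqrt\pi},\qquad\E\zeta_1^2=\E\zeta_3^2=1+\frac\nu2,\qquad\E\zeta_2^2=1-\nu,\\
\E\zeta_1\zeta_2=\E\zeta_2\zeta_3=\frac\nu2,\qquad\E\zeta_1\zeta_3=-\nu.
\end{gather*}
Since $h_{2,1}(U)=|U^1-U^2|$ and $h_{3,1}(V)=-3\min_lV^l$, we have
$$H_{2,1}=\frac2{\sqrt\pi},\qquad H_{3,1}=\frac9{2\sqrt\pi}.$$

For a single block put $d_l=c^{1,l}-c^{2,l}$, and let $d_*$ be the median of $d_1,d_2,d_3$. The vertex $\bar x$ puts the column with the largest $d_l$ into the first row, puts the column with the smallest $d_l$ into the second row, and splits the remaining column equally (Table \ref{blocks}). Thus (\ref{dual}) gives
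$$u=\Big(\frac{d_*}2,-\frac{d_*}2\Big),\qquad\gamma+v^l=\frac{c^{1,l}+c^{2,l}}2+\frac{|d_l-d_*|}2.$$
The variables $d_l$ are independent centered normal with variance $2$. Hence $\sigma^2=\frac12\E d_*^2=1-\nu$.

The three half-sums are centered, have variance $\frac12$, and are independent of each other and of the $d_l$. They contribute $\frac12$ to $\tau^2$. Up to order, the numbers $|d_l-d_*|/2$ are distributed as $(g_1,0,g_2)/\sqrt2$, where $g_1=\zeta_2-\zeta_1$ and $g_2=\zeta_3-\zeta_2$. The projection of this vector onto the zero-sum plane has squared norm $(g_1^2+g_2^2-g_1g_2)/3$. We have $\E g_1^2=\E g_2^2=2-\frac32\nu$ and $\E g_1g_2=3\nu-1$. Therefore
$$\tau^2=\frac12+\frac{5-6\nu}6=\frac43-\nu,\qquad\lambda=\frac{81}{16}\cdot\frac{4/3-\nu}{1-\nu},$$
which is the stated value. Theorem \ref{denominators} now covers the range $\max\{m,n\}\le N^{14}$. By passing to subsequences, it is enough to treat the two remaining ranges separately.

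Let $n\ge m^{14}$. By Lemma \ref{unequal} we may assume that all $p_i=(\frac12,\frac12)$. Suppose that some $q_j$ is not half-integral. Then two of its coordinates, $q_j^l$ and $q_j^{l'}$, lie outside $\{0,\frac12,1\}$. In the support of each block $x_{i,j}$, the components of the columns $l$ and $l'$ have mass $\frac12$ or $1$, so each contains at least two columns. There are only three columns, so these components coincide.

In each of these blocks we alternately add and subtract the same small number along a path from $l$ to $l'$. This gives a feasible point for either sign of the number, which is impossible at a vertex. Thus all margins are half-integral, and the denominator is $2$.

Let $m\ge n^{14}$. Now we may assume that all $q_j=(\frac13,\frac13,\frac13)$. If $3p_i$ is not integral, then the two rows of each block $x_{i,j}$ lie in one component of its support. The same perturbation, along paths between the two rows, gives a contradiction. Thus the denominator is $3$.
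\end{proof}

In particular, the polytope $SATP_{LP}(n,n)$ of Theorem \ref{Nik} has a half-integral optimal vertex for a proportion of directions that tends to one. This is not because half-integral vertices are numerous.

\begin{Proposition}\label{count}
The proportion of vertices of $SATP_{LP}(m,n)$ with denominator at most $3$ does not exceed $2^{-mn+O(m+n)}$.
\end{Proposition}

\begin{proof}
Let $d\in\{2,3\}$. A feasible point $x$ with $dx$ integral has at most $4^m10^n$ possible collections of margins. In each block of $dx$ the row with the smaller sum is zero or a unit vector. So the margins leave at most $3$ possibilities for each block, and at most $2\cdot4^m10^n3^{mn}$ vertices have denominator at most $3$.

It suffices to construct $6^{(m-3)(n-3)}$ vertices for $m\ge5$ and $n\ge4$. We take $p_i=(\frac13,\frac23)$ for $i\le3$, $q_1=q_2=(\frac12,\frac12,0)$ and $q_3=(\frac13,\frac23,0)$. All other margins are uniform. A block with given margins is determined by its first row, and we prescribe the following first rows:
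\begin{itemize}
\item $\frac13e_1$ for $i\le3$, $j=3$;
\item $\frac13e_i$ for $i\le3$, $j\ge4$;
\item $\frac12e_1$ for $i\ge4$, $j\le2$, except for $\frac12e_2$ in the block $(4,2)$.
\end{itemize}
Every other block is an arbitrary vertex of its transportation polytope.

Consider a feasible point whose support is contained in that of the constructed point. The first two rules force $p_1^1=p_2^1=p_3^1=q_3^1$, and $q_j^i=p_i^1$ for $i\le3$, $j\ge4$. Hence all these numbers equal $\frac13$. The third rule forces $q_1^1=q_2^1=1-q_2^1$, and $p_i^1=q_1^1$ for $i\ge4$. Since also $q_j^3=0$ for $j\le3$, all margins are determined. The support of each block is a forest, so the blocks are determined too, and the constructed point is a vertex. Each block with $i,j\ge4$ can be any of the $6$ vertices of $TP(\bar p,\bar q)$.
\end{proof}

\section{Conclusions}

We have described the optimal vertex of $SATP_{LP}(m,n)$ for a random objective. The denominators of this polytope are unbounded, and almost all of its vertices have denominator greater than $3$. Nevertheless, almost all directions lead to denominator $2$ or $3$, with a sharp transition at $m/n=8.82\ldots$

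The transition comes from the coprimality of $2$ and $3$. For coprime block sizes, the optimal bases at the uniform margins stay feasible within a slack of $1/(ab)$, and the optimum gives all of this slack either to the rows or to the columns. When the block sizes have a common factor there is no slack, and the margins stay uniform.

Two questions remain open. We have not determined the probabilities of the two phases when $m/n\to\lambda$, although no third denominator appears there. Our flow certificate also uses the density of the objective, and it would be interesting to know whether large denominators become likely when most blocks of $c$ are zero.

\end{document}
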